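# Necessary and Sufficient Conditions for Everywhere Consistency of a Recursive Kernel Regression Estimate with Power-Type Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the estimate $\sum_{i\le n}Y_iK((x-X_i)/h_i)/\sum_{i\le n}K((x-X_i)/h_i)$ of a continuous regression converges, with probability one, at all points of a compact set $A\subset R^d$ simultaneously. The design measure $\mu$ is arbitrary. The kernel is radial, nonincreasing and compactly supported, and the bandwidths satisfy regularity conditions met by every sequence $cn^{-\gamma}$. The answer depends on the design only through $W(x,y)=\sum_n\mu(S_{h_n}(x)\cap S_{h_n}(y))$, where $S_h(x)$ is a ball. For every centered nondegenerate additive noise independent of the design, the exact condition is a Baum–Katz series weighted by packing numbers of $W$. Without noise, for the Euclidean norm and kernels of window type, it is that $A$ has zero capacity for the kernel $e^{W}$. The latter result solves Dvoretzky's covering problem for Euclidean balls with power-type radii, in every dimension and for every law of the centers.

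*AMS subject classification:* primary 62G08; secondary 60D05, 60F15.

*Key words and phrases:* recursive estimate, everywhere consistency, packing number, capacity, random covering.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)$ with $Y=m(X)+Z$. Here $X$ has an arbitrary law $\mu$ on $R^d$, and the noise $Z$ is independent of $X$, integrable and centered. We study the recursive estimate
$$\hat m_n(x)=\frac{\sum_{i=1}^nY_iK((x-X_i)/h_i)}{\sum_{i=1}^nK((x-X_i)/h_i)} .$$

Following Devroye and Wagner [5] and Krzyżak and Pawlak [10], Greblicki and Pawlak [7] found the exact conditions for its consistency at $\mu$-almost every point, for all $\mu$ and $m$. If $h_n\to0$ and $E|Y|^{1+\delta}<\infty$, the condition for almost sure convergence is $\sum h_n^d=\infty$. For bounded $Y$, the condition for complete convergence is
$$\sum_{n=1}^\infty\exp\Big(-\alpha\sum_{i=1}^nh_i^d\Big)<\infty\qquad\text{for all }\alpha>0.\tag{1}$$
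Walk [18] later obtained strong laws for recursive estimates under a first moment.

These theorems leave an exceptional set of points that depends on the sample. They therefore say nothing about a point chosen after the data are seen. Results on uniform consistency, such as [14, 6] for the nonrecursive estimate, have no exceptional set, but they give sufficient conditions and assume a density and higher moments.

Let $A\subset R^d$ be compact and nonempty. We call the estimate *everywhere consistent on $A$* if, with probability one, for every $x\in A$ the value $\hat m_n(x)$ is defined for large $n$ and tends to $m(x)$. We call it *uniformly consistent on $A$* if, in addition, the convergence is almost surely uniform. We characterize both properties for continuous $m$ and for each design, each compact set and each noise law.

The kernel will satisfy
$$K(x)=H(\|x\|),\quad H\text{ nonincreasing},\quad 0<H(0+)\le H(0)\le1,\quad H(t)=0\text{ for }t\ge1.\tag{2}$$
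With noise, we assume that for some integer $q\ge2$
$$0<h_{n+1}\le h_n\quad\text{and}\quad h_{qn}\le h_n/2\qquad\text{for all }n.\tag{3}$$
Without noise, we assume that
$$0<\inf_n\, n\log(h_n/h_{n+1})\le\sup_n\, n\log(h_n/h_{n+1})<\infty.\tag{4}$$
Condition (4) implies (3), and it holds for $h_n=cn^{-\gamma}$ with any $c,\gamma>0$. We make no claim for bandwidths outside these classes.

Write $S_h(x)$ for the open ball with center $x$ and radius $h$. The expected number of windows $S_{h_n}(X_n)$ containing both $x$ and $y$ is
$$W(x,y)=\sum_{n=1}^\infty\mu\big(S_{h_n}(x)\cap S_{h_n}(y)\big).$$
Let $M(B,v)$ be the largest cardinality of a subset of $B$ in which any two distinct points satisfy $W(x,y)\le v$. Put $Z_i=Y_i-m(X_i)$, and call $B$ *$\alpha$-thin* if
$$\sum_{v=1}^\infty\frac{M(B,v)}{v}\,P\{|Z_1+\dots+Z_v|>\alpha v\}<\infty.\tag{5}$$

Under (2) and (3), with $Z$ nondegenerate, the estimate is everywhere consistent on $A$ if and only if
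$$\sum_{n=1}^\infty\mu(S_{h_n}(x))=\infty\qquad\text{for all }x\in A\tag{6}$$
and, for every $\alpha>0$, $A$ is a countable union of $\alpha$-thin sets (Theorem 1). For uniform consistency, $A$ itself must be thin (Theorem 2). Suppose, for example, that $A$ is a cube near which $\mu$ has a density bounded away from zero and infinity. If $h_n=cn^{-\gamma}$, the condition reads $\gamma d<1$ and $E|Z|^{1/(1-\gamma d)}<\infty$. If $Z$ is bounded, it is exactly (1).

Without noise the answer is different. Under (2) and (4), for the Euclidean norm and $H(1-)>0$, the estimate is everywhere consistent on $A$ for all continuous $m$ if and only if
$$I(\sigma)=\iint e^{W(x,y)}\sigma(dx)\sigma(dy)=\infty\quad\text{for every probability measure }\sigma\text{ on }A.\tag{7}$$
To prove this (Theorem 3), we show that (7) holds exactly when the windows almost surely cover every point of $A$ infinitely often.

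Deciding when such covering occurs is Dvoretzky's problem. For uniform centers on the circle it was solved by Shepp [17], and for compact subsets by Kahane [8]. Zhou [19] has given an exact criterion for covering a torus by uniformly placed balls. Anttila and Myllyoja [1] obtained a capacity criterion for arbitrary $\mu$ and arbitrary radii on the line. In $R^d$ they found the critical exponent $\gamma$ for radii $cn^{-\gamma}$, which leaves the behavior at that exponent undecided. Theorem 3 gives the exact criterion for all $d$, $\mu$, $\gamma$ and $c$.

Several ideas come from earlier work. The distinction between Theorems 1 and 2 parallels that between packing and Minkowski dimension for tree-indexed walks [3], and the category argument follows the theory of limsup random fractals [9]. For Theorem 3 we use Billard's second moment method (see [8]), a measurably selected uncovered point as in [1], a comparison in the spirit of McDiarmid [15], and Lyons's theorem on tree percolation [13]. The main new step is Lemma 4. For a singular $\mu$, a cube may be cut by very many windows, so the tree of dyadic cubes need not capture the energy. We grow a tree from an independent copy of the covering instead, and we control its cells by a seminorm on $R^{d+1}$.

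## 2. Lemmas

The norm is $l_2$ or $l_\infty$, except in Lemma 4 and Section 4, where it is $l_2$. The letters $c,C$ denote positive constants, and $\asymp$ denotes equality up to constant factors. Probability spaces are complete, so projections of Borel sets are measurable. Put $N(r)=\#\{i:h_i>r\}$ and
$$V_n(x,t)=\sum_{i=1}^n\mu(S_{th_i}(x)),\qquad V_n(x)=V_n(x,1).$$

**Lemma 1.** *Let (3) hold. Then*
$$1+V_n(x,2t)\le q\,(1+V_n(x,t)).\tag{8}$$
*If $\|x-y\|<4h_n$, then*
$$1+V_n(x)\le q^3\big(1+\min\{V_n(y),W(x,y)\}\big).\tag{9}$$

*Proof.* Since $h_{q(N(r)+1)}\le r/2$, we have $1+N(r/2)\le q(1+N(r))$. Moreover,
$$V_n(x,t)=\int\min\{n,N(\|x-z\|/t)\}\,\mu(dz),\qquad W(x,y)=\int N(\|x-z\|\vee\|y-z\|)\,\mu(dz).$$
This gives (8), and shows that doubling all radii multiplies $1+W$ by at most $q$. For (9), note that $S_{h_i}(x)\subset S_{8h_i}(x)\cap S_{8h_i}(y)$ for $i\le n$. ∎

Write $T_v=Z_1+\dots+Z_v$ and $\pi_v(\alpha)=P\{|T_v|>\alpha v\}$. A *region* is a Borel subset $R$ of $\{1,\dots,n_0\}\times R^d$ for some $n_0$. Its mass is $|R|=\sum_iP\{(i,X_i)\in R\}$. For a function $\varphi$ of $(X,Z)$, let $\varphi_i=\varphi(X_i,Z_i)$ and
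$$\Delta(\varphi,R)=\sup_{x,t,n}\Big|\sum_{i=1}^n(\varphi_iJ_i-E\varphi_iJ_i)\Big|,\qquad J_i=I_{\{(i,X_i)\in R,\ \|X_i-x\|<th_i\}}.$$

**Lemma 2.** *Let $Z$ be nondegenerate.*

(a) *For every $c>0$ there is $\alpha>0$ such that $\pi_v(\alpha)\ge e^{-cv}$ for large $v$.*

(b) *Let $\varphi$ be bounded, or let $\varphi=Z$. For every $\varepsilon>0$ and every integer $L\ge1$ there are $\alpha>0$, $C$ and $v_0$ such that*
$$P\{\Delta(\varphi,R)>\varepsilon v\}\le C\pi_v(\alpha)\qquad\text{whenever }v\ge v_0\text{ and }|R|\le Lv.$$

*Proof.* (a) The Cramér rate function of $Z$ is convex, vanishes at $0$, and is finite at some positive point. It therefore tends to zero at $0+$. Now apply the lower bound in Cramér's theorem, which needs no exponential moment [4, Theorem 2.2.3].

(b) Let $\nu=\#\{i:(i,X_i)\in R\}$, and suppose first that $|\varphi|\le1$. Each set $\{(i,z):i\le n,\ \|z-x\|<th_i\}$ is an intersection of at most $2d+1$ half-spaces in the variables $(i,h_i,h_i^2,z,\|z\|^2)$. These sets pick out at most $(\nu+1)^p$ subsets of $\nu$ points, where $p=p(d)$. Symmetrization and Hoeffding's bound give, for $0<\beta\le1/2$,
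$$Ee^{\beta\Delta(\varphi,R)}\le E\{2(\nu+1)^pe^{2\beta^2\nu}\}\le C_\beta Ee^{3\beta^2\nu}\le C_\beta e^{6\beta^2Lv}.$$
With $\beta=\min\{1/2,\varepsilon/(12L)\}$ we obtain
$$P\{\Delta(\varphi,R)>\varepsilon v\}\le Ce^{-cv}.\tag{10}$$
Part (a) completes the bounded case.

Now let $\varphi=Z$. Write $Z=Z'+Z''$, where $Z''=ZI_{\{|Z|>b\}}$ and $b$ is so large that $E|Z''|\le\varepsilon/(16L)$. Then
$$\Delta(Z,R)\le\Delta(Z',R)+\frac{\varepsilon v}{16}+\sum_{(i,X_i)\in R}|Z_i''|.$$
By (10) and Chernoff's bound, $\Delta(Z',R)\le\varepsilon v/4$ and $\nu\le n:=2Lv$ outside an event of probability $Ce^{-cv}$. Since the noise is independent of the design, it remains to bound $P\{\sum_{i\le n}|Z_i''|>\varepsilon v/2\}$.

Let $\epsilon_i$ be independent random signs. We use the contraction inequality [12, Theorem 4.4]:
$$P\Big\{\Big|\sum t_i\epsilon_ia_i\Big|>s\Big\}\le2P\Big\{\Big|\sum\epsilon_ia_i\Big|>s\Big\},\qquad |t_i|\le1.\tag{11}$$
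By Markov's inequality, $\sum_{i\le n}|Z_i''|\le\varepsilon v/4$ with probability at least $1/2$. Symmetrization and (11) therefore yield
$$\begin{aligned}P\Big\{\sum_{i\le n}|Z_i''|>\frac{\varepsilon v}2\Big\}&\le4P\Big\{\Big|\sum_{i\le n}\epsilon_iZ_i''\Big|>\frac{\varepsilon v}8\Big\}\le8P\Big\{\Big|\sum_{i\le n}\epsilon_iZ_i\Big|>\frac{\varepsilon v}8\Big\}\\&\le16\max_{k\le n}P\Big\{|T_k|>\frac{\varepsilon v}{16}\Big\}\le32L\max_{k\le v}P\Big\{|T_k|>\frac{\varepsilon v}{32L}\Big\}.\end{aligned}$$
In the second line we separated the two signs and then split the sum into at most $2L$ blocks. Finally, $\max_{k\le v}E|T_k|=o(v)$. Hence, for large $v$ and all $k\le v$,
$$\pi_v(\alpha)\ge P\{|T_k|>2\alpha v\}\,P\{|T_{v-k}|\le\alpha v\}\ge\tfrac12P\{|T_k|>2\alpha v\}.$$
Any sufficiently small $\alpha\le\varepsilon/(64L)$ now has the required property. ∎

The next two lemmas concern random balls. We identify $b=(z,r)$ with $S_r(z)$. Let $\Lambda$ be a measure on $R^d\times(0,\infty)$ with $\Lambda\{r>\delta\}<\infty$ for all $\delta>0$, and put
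$$\lambda(E)=\Lambda\{b:b\supset E\}.$$
A *hierarchy* on a compact set $B$ is a finite sequence of finite partitions of $B$ into nonempty $\sigma$-compact cells, which starts with $\{B\}$ and in which each partition refines the preceding one. We write $[x,y]$ for the smallest cell containing both $x$ and $y$.

**Lemma 3.** *Let $U$ be the set of points of $B$ lying in no ball of a Poisson process with intensity $\Lambda$. When $U\ne\emptyset$, let $\xi$ be its lexicographically first point, and put $\sigma(E)=P\{U\ne\emptyset,\ \xi\in E\}$. Then, for every hierarchy,*
$$\iint e^{\lambda([x,y])}\sigma(dx)\sigma(dy)\le8\sigma(B).$$

**Lemma 4.** *Let the norm be Euclidean and let $\Lambda(dz,dr)=\mu(dz)w(r)\,dr$, where $w>0$ and*
$$w(r)\le Lw(r')\qquad\text{whenever }1/2\le r/r'\le2.\tag{12}$$
*There is $C=C(d,L)$ such that, for every finite measure $\sigma$ on a compact set $B$,*
$$\iint e^{\lambda(\{x,y\})}\sigma(dx)\sigma(dy)\le C\sup\iint e^{\lambda([x,y])}\sigma(dx)\sigma(dy),$$
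*the supremum being over all hierarchies on $B$.*

Both lemmas are proved in the Appendix.

## 3. Noisy Observations

Put $K_i(x)=K((x-X_i)/h_i)$ and
$$\bar m_n(x)=\sum_{i\le n}E\{m(X_i)K_i(x)\}\Big/\sum_{i\le n}EK_i(x).$$

**Theorem 1.** *Let (2) and (3) hold, let $Z$ be nondegenerate, and let $m$ be continuous. The estimate is everywhere consistent on $A$ if and only if (6) holds and*
$$\text{for every }\alpha>0,\ A\text{ is a countable union of }\alpha\text{-thin sets}.\tag{13}$$
*If (6) holds and (13) fails, then almost surely there is $x\in A$ with $\hat m_n(x)\not\to m(x)$.*

*If (6) and (13) hold and $m$ is merely Borel and locally bounded, then almost surely $\hat m_n(x)-\bar m_n(x)\to0$ for all $x\in A$.*

By [7, Lemma 2], $\bar m_n\to m$ a.e. $(\mu)$. Thus the last assertion replaces the random exceptional set by a deterministic null set.

**Theorem 2.** *Let (2) and (3) hold, let $Z$ be nondegenerate, and let $m$ be continuous. The estimate is uniformly consistent on $A$ if and only if (6) holds and $A$ is $\alpha$-thin for every $\alpha>0$.*

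For regular designs the conditions become explicit.

**Corollary.** *Under the assumptions of Theorem 2, suppose that $\mu(A)>0$ and that, for some $s>0$, $\mu(S_r(x))\asymp r^s$ uniformly in $x\in A$ and $0<r\le1$. Everywhere consistency and uniform consistency on $A$ are then each equivalent to*

(a) *$\gamma s<1$ and $E|Z|^{1/(1-\gamma s)}<\infty$, when $h_n=cn^{-\gamma}$;*

(b) *condition (1) with $s$ in place of $d$, when $Ee^{t|Z|}<\infty$ for some $t>0$.*

*Proof of Theorems 1 and 2.* Let
$$D_n(x)=\sum_{i\le n}K_i(x),\qquad G_n(x)=\sum_{i\le n}Z_iK_i(x).$$
If (6) fails at $x$, then almost surely only finitely many $K_i(x)$ are nonzero. Given the design, $\hat m_n(x)$ is then either never defined or eventually equal to a nondegenerate random variable. So (6) is necessary, and we assume it from now on.

The functions $V_n$ are lower semicontinuous and increase to infinity on $A$. Hence $\min_AV_n\to\infty$, and (9) shows that $M(A,v)<\infty$ for every $v$. Choose $\theta=2^{-k}$ with $\kappa=H(\theta)>0$. By (8),
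$$V_n(x,\theta)\ge q^{-k}V_n(x)-1,\qquad ED_n(x)\ge\kappa V_n(x,\theta).\tag{14}$$
If $m$ is continuous, then for every $\eta>0$ there is a constant $C_\eta$ with
$$\Big|\sum_{i\le n}(m(X_i)-m(x))K_i(x)\Big|\le\eta D_n(x)+C_\eta\qquad(x\in A,\ n\ge1),\tag{15}$$
because $K_i(x)\ne0$ forces $\|X_i-x\|<h_i$. Taking expectations shows that in this case $\bar m_n\to m$ uniformly on $A$.

*Sufficiency.* Let $m$ be Borel and locally bounded. Only its values within distance $h_1$ of $A$ matter, so we may assume it bounded. All the sufficiency assertions follow from the next statement, applied with $\delta=1,1/2,1/3,\dots$

(A) *For every $\delta>0$ there is $\alpha>0$ such that, for every $\alpha$-thin $B\subset A$, almost surely $\hat m_n$ is defined on $B$ for large $n$ and $\limsup_n\sup_B|\hat m_n-\bar m_n|\le\delta$.*

Fix $0<\varepsilon\le\kappa q^{-k}/16$. Let $\alpha$ be given by Lemma 2(b), with $L=2q^5$, for all three of $\varphi=1$, $\varphi=m(X)$ and $\varphi=Z$. By (5), there are integers $v_j\in[2^j,2^{j+1})$ such that
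$$\sum_jM(B,v_j)\pi_{v_j}(\alpha)<\infty.\tag{16}$$

For $v=v_j$, take a maximal set of points $x_l\in B$ with pairwise $W\le v$, and define the regions
$$R_l=\{(i,z):1+V_i(x_l)\le q^3(1+v),\ \|z-x_l\|<4h_i\}.$$
By (8), $|R_l|\le Lv$.

Let $x\in B$ and $V_n(x)\le v$. By maximality and (6), $W(x,x_l)>v$ for some $l$. Hence $S_{h_i}(x)$ meets $S_{h_i}(x_l)$ for some $i>n$, and so $\|x-x_l\|<2h_n$. By (9), $R_l$ contains all $(i,z)$ with $i\le n$ and $\|z-x\|<h_i$.

Now $K=\int_0^1I_{\{K>u\}}du$. Each nonempty set $\{K>u\}$ is an open ball of radius at most one, or a decreasing limit of such balls. Therefore
$$\Big|\sum_{i\le n}\big(\varphi_iK_i(x)-E\varphi_iK_i(x)\big)\Big|\le\Delta(\varphi,R_l).$$
By (16), Lemma 2 and the Borel–Cantelli lemma, almost surely the right side is at most $\varepsilon v_j$ for all large $j$, all $l$ and the three choices of $\varphi$.

Given $x$ and $n$, use the least $j$ with $V_n(x)\le v_j$. This $j$ tends to infinity with $n$, uniformly in $x$, and $V_n(x)>v_{j-1}\ge v_j/4$. By (14), $D_n(x)\ge\kappa q^{-k}v_j/8$ for large $n$. Consequently
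$$|\hat m_n(x)-\bar m_n(x)|\le\frac{(2+\sup|m|)\,\varepsilon v_j}{D_n(x)}\le\frac{8q^k(2+\sup|m|)}{\kappa}\,\varepsilon .$$
Taking $\varepsilon$ small proves (A).

*Necessity.* Let $m$ be continuous. We first prove the following statement.

(B) *For every $\alpha>0$ there is $\delta>0$ with this property. Let $F\subset A$ be compact, and let $B$ be relatively open in $F$ and not $\alpha$-thin. Then, almost surely, for infinitely many $n$ the set $\{x\in B:|\hat m_n(x)-m(x)|>\delta\}$ has nonempty interior in $F$.*

Choose $v_j\in[2^j,2^{j+1})$ so that the series in (16) diverges. At level $j$, with $v=v_j$, choose $M(B,v)$ *test points* in $B$ with pairwise $W\le v$. Put
$$L_1=2q^3,\qquad L_2=q^k(L_1+4),\qquad L_3=2q(L_2+2).$$
For a test point $x$ of level $j$, let $n$ and $n'$ be the first indices with $V_n(x)\ge L_1v$ and $V_{n'}(x)\ge L_2v$. The overshoots are at most one. Attach to $x$ the region
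$$R_x=\{(i,z):n<i\le n',\ \|z-x\|<2h_i\}.$$

If $R_x$ and $R_y$ meet at time $i$, then $\|x-y\|<4h_i$. By (9), this is impossible for two distinct test points of the same level. It is also impossible when the levels differ by at least some constant $J$, since $1+V_i(x)$ and $1+V_i(y)$ would be comparable. We keep only the levels in one residue class modulo $J$ on which the series still diverges. All the regions $R_x$ are then disjoint.

Call $x$ *good* if

(i) at least $v$ indices $n<i\le n'$ satisfy $\|X_i-x\|<\theta h_i$, and

(ii) at most $L_3v$ indices $i\le n'$ satisfy $\|X_i-x\|<2h_i$.

By (14) and (8), the first count has mean at least $2v$ and the second has mean at most $L_3v/2$. By Chebyshev's inequality, $x$ fails to be good with probability at most $4/v$. Markov's inequality and the Borel–Cantelli lemma show that, almost surely, at least half of the test points are good at all large levels. Fix a design sequence with this property. From here on only the noise is random.

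The restriction of each $K_i$ to $F$ is of Baire class one, so the common continuity points of these restrictions are dense in $F$. For each good $x$, choose such a point $y\in B$ so close to $x$ that $\|y-x\|<h_{n'}$ and (i) remains true with $y$ in place of $x$. Then $D_{n'}(y)\le L_3v$. The increment
$$\Gamma_x=G_{n'}(y)-G_n(y)$$
involves only those $Z_i$ with $(i,X_i)\in R_x$, and at least $v$ of its weights are at least $\kappa$. In particular, the increments are independent. Let a tilde denote an independent copy. Symmetrization, (11) and the weak law of large numbers give, for large $v$,
$$P\Big\{|\Gamma_x|>\frac{\kappa\alpha v}4\Big\}\ge\frac12P\Big\{|\Gamma_x-\tilde\Gamma_x|>\frac{\kappa\alpha v}2\Big\}\ge\frac14P\Big\{|T_v-\tilde T_v|>\frac{\alpha v}2\Big\}\ge\frac{\pi_v(\alpha)}8 .$$

By the second Borel–Cantelli lemma, $|\Gamma_x|>\kappa\alpha v/4$ occurs at arbitrarily high levels, almost surely. When it occurs, $|G_{n^*}(y)|>\kappa\alpha v/8$ for $n^*=n$ or $n^*=n'$. Also $n^*\ge v$ and $0<D_{n^*}(y)\le L_3v$. By (15), for large $v$,
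$$|\hat m_{n^*}(y)-m(y)|>\delta:=\kappa\alpha/(16L_3).$$
By the choice of $y$, this inequality persists in a neighborhood of $y$ in $F$. This proves (B).

Taking $B=F=A$ gives the necessity in Theorem 2.

Now suppose that (13) fails for some $\alpha$. Let $O$ be the union of all relatively open subsets of $A$ that are countable unions of $\alpha$-thin sets. By the Lindelöf property, $O$ is itself such a union. Hence $F=A\setminus O$ is compact and nonempty, and no nonempty relatively open subset of $F$ is $\alpha$-thin.

Apply (B) to a countable base of $F$. Almost surely, for every $n_0$, the set
$$\bigcup_{n\ge n_0}\{x\in F:|\hat m_n(x)-m(x)|>\delta\}$$
contains a dense open subset of $F$. By Baire's theorem, some point belongs to all these sets, and the estimate does not converge to $m$ there. ∎

*Proof of the Corollary.* Condition (6) is equivalent to $\sum h_n^s=\infty$. Each property in the statement implies this divergence, so we assume it. Put $u(r)=1+\sum_{h_i>r}h_i^s$. For $x\ne y$ in $A$ and $n=N(\|x-y\|/2)$ we have $W(x,y)\le V_n(x)$, and (9) gives a reverse bound. Thus
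$$1+W(x,y)\asymp u(\|x-y\|/2).$$
Let $r_v=\inf\{r>0:u(r)\le v\}$. If $B\subset A$ has positive outer measure, then for large $v$
$$c_B\,r_{cv}^{-s}\le M(B,v)\le C\,r_{Cv}^{-s},$$
where only $c_B$ depends on $B$. Every countable decomposition of $A$ contains such a set $B$.

(a) If $\gamma s<1$, then $M(B,v)\asymp v^{p-1}$ with $p=1/(1-\gamma s)$. By the theorem of Baum and Katz [2], $\sum v^{p-2}\pi_v(\alpha)<\infty$ for all $\alpha>0$ if and only if $E|Z|^p<\infty$. If $\gamma s=1$, then $M(B,v)$ grows exponentially, and (5) fails for small $\alpha$ by Lemma 2(a).

(b) Here $\pi_v(\alpha)\le2e^{-c(\alpha)v}$. Together with Lemma 2(a), this shows that either kind of consistency is equivalent to $\log(1/r_v)=o(v)$, that is, to $u(r)/\log(1/r)\to\infty$ as $r\to0$. We have
$$u(h_n)-1\le\sum_{i\le n}h_i^s\le u(n^{-1/s}),$$
and $h_n\le Cn^{-c}$ by (3). So the condition is equivalent to $\sum_{i\le n}h_i^s/\log n\to\infty$. This is equivalent to (1) with $s$ in place of $d$, because the terms of that series decrease. ∎

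The two kinds of consistency differ in general. Let $\mu$ be uniform on $[-2,2]$, $h_n=n^{-1/2}$ and $A=\{0,1,1/2,1/3,\dots\}$. Singletons are thin, by the case $p=1$ of [2], so the estimate is everywhere consistent. The computation above gives $M(A,v)\asymp v^{1/2}$, so it is uniformly consistent if and only if $E|Z|^{3/2}<\infty$.

## 4. Noiseless Observations

**Theorem 3.** *Let the norm be Euclidean and let (4) hold. For every probability measure $\mu$ on $R^d$ and every compact $A$, the following are equivalent:*

(a) *condition (7) holds;*

(b) *almost surely, every point of $A$ lies in infinitely many of the balls $S_{h_n}(X_n)$.*

*If, moreover, $Z=0$ and $K$ satisfies (2) with $H(1-)>0$, they are also equivalent to each of the following:*

(c) *the estimate is everywhere consistent on $A$ for every continuous $m$;*

(d) *the estimate is uniformly consistent on $A$ for every continuous $m$.*

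*Proof of Theorem 3.* We first smooth the counting function of the radii. Put $w(r)=1/(h_n-h_{n+1})$ for $h_{n+1}\le r<h_n$, and $w(r)=h_1/r^2$ for $r\ge h_1$. The function $N^*(r)=\int_r^\infty w$ is a decreasing homeomorphism of $(0,\infty)$, with
$$N^*(h_n)=n,\qquad N\le N^*\le N+1.$$
By (4), $w(r)\asymp N^*(r)/r$. Integration gives $N^*(r)\asymp N^*(2r)$, and so (12) holds. For $\Lambda=\mu\otimes w(r)dr$, and with $N^*(0)=\infty$,
$$\lambda(E)=\int N^*\Big(\sup_{x\in E}\|x-z\|\Big)\mu(dz),\qquad W(x,y)\le\lambda(\{x,y\})\le W(x,y)+1.\tag{17}$$

*Removal of heavily covered points.* The function $g(x)=\int N^*(\|x-z\|)^{2/3}\mu(dz)$ is lower semicontinuous. Hence the sets $A_k=\{x\in A:g(x)\le k\}$ are compact. Let $A_\infty=A\setminus\bigcup_kA_k$. Since
$$g(x)\le1+\sum_nn^{-1/3}\mu(S_{h_n}(x))\le1+\sum_nn^{-4/3}V_n(x),$$
every point of $A_\infty$ lies in infinitely many of the sets $E_n=\{x\in A:V_n(x)>n^{1/4}\}$.

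By (4), $h_n\ge cn^{-C}$. So $E_n$ is covered by at most $Cn^C$ balls $S_{h_n/2}(x_l)$ with $x_l\in E_n$. For $x\in S_{h_n/2}(x_l)$ and $i\le n$ we have $S_{h_i/2}(x_l)\subset S_{h_i}(x)$. By (8),
$$V_n(x_l,1/2)\ge u_n:=n^{1/4}/q-1 .$$
This has two consequences.

First, by Chernoff's bound and the Borel–Cantelli lemma, almost surely for large $n$ every point of $E_n$ lies in at least $u_n/2$ windows. Hence all points of $A_\infty$ are almost surely covered infinitely often.

Second, $W(x,y)\ge u_n$ when $x$ and $y$ lie in the same ball $S_{h_n/2}(x_l)$. By the Cauchy–Schwarz inequality, $\sigma(E_n)^2\le Cn^Ce^{-u_n}I(\sigma)$. Hence $I(\sigma)<\infty$ implies $\sigma(A_\infty)=0$.

*Comparison with Poisson processes.* Let $\tau_1<\tau_2<\cdots$ be a unit rate Poisson process independent of the design. Let $h(\cdot)$ be the inverse of $N^*$, let $\psi(t)=t+t^{2/3}$, and put
$$r_n^-=h(\psi(\tau_n)),\qquad r_n^+=h(\psi^{-1}(\tau_n)).$$
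Almost surely $\tau_n-n=o(n^{2/3})$, and therefore
$$r_n^-\le h_n\le r_n^+\qquad\text{for large }n.\tag{18}$$
The families $\Pi^\pm=\{(X_n,r_n^\pm)\}$ are Poisson processes of balls. Their set functions $\lambda^\pm$ are given by (17) with $\psi^{\pm1}\circ N^*$ in place of $N^*$. Since $|\psi^{\pm1}(t)-t|\le t^{2/3}$,
$$\lambda^+(E)\le\lambda(E)+k,\qquad\lambda(E)\le\lambda^-(E)+k\qquad(\emptyset\ne E\subset A_k).\tag{19}$$

*(a) implies (b).* Suppose that $\Pi^-$ fails to cover some $A_k$ with positive probability. Let $\sigma\ne0$ be the measure of Lemma 3 for $\Pi^-$ and $B=A_k$. By (17), Lemma 4, (19) and Lemma 3,
$$I(\sigma)\le C\sup\iint e^{\lambda([x,y])}\sigma(dx)\sigma(dy)\le8Ce^k\sigma(A_k)<\infty .$$
This contradicts (7). So $\Pi^-$ covers each $A_k$ almost surely.

For any $\delta>0$, the event that $\Pi^-$ has no radius above $\delta$ has positive probability and is independent of the smaller balls. Hence the balls of radius at most $\delta$ alone cover $A_k$ almost surely. Every point of $A_k$ thus lies in infinitely many balls of $\Pi^-$ and, by (18), in infinitely many windows. Together with the result for $A_\infty$, this gives (b).

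*(b) implies (a).* Suppose that $I(\sigma)<\infty$ for a probability measure $\sigma$ on $A$. Since $\sigma(A_\infty)=0$, we may restrict and renormalize $\sigma$ so that it is carried by some $A_k$. Let $U_\delta$ be the set of points of $A_k$ not covered by the balls of $\Pi^+$ with radius above $\delta$, and put
$$\zeta_\delta=\int\frac{I_{\{x\in U_\delta\}}}{P\{x\in U_\delta\}}\,\sigma(dx).$$
Then $E\zeta_\delta=1$ and, by (17) and (19),
$$E\zeta_\delta^2\le\iint e^{\lambda^+(\{x,y\})}\sigma(dx)\sigma(dy)\le e^{k+1}I(\sigma).$$
So $P\{U_\delta\ne\emptyset\}$ is bounded away from zero. The sets $U_\delta$ are compact and decrease as $\delta\downarrow0$. Hence, with positive probability, some point of $A_k$ lies in no ball of $\Pi^+$. By (18), (b) fails.

*(b) implies (d).* The number of windows among the first $n$ that contain $x$ is lower semicontinuous in $x$. Under (b) it increases to infinity on $A$, and hence does so uniformly. Since $H(1-)>0$, we get $\inf_AD_n\to\infty$, and (15) gives (d). Clearly (d) implies (c).

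*(c) implies (b).* If (b) fails, then for some $n_0$ the set $A\setminus\bigcup_{n\ge n_0}S_{h_n}(X_n)$ is nonempty with positive probability. On this event, let $\xi$ be its lexicographically first point. Then $\xi\ne X_n$ for $n\ge n_0$, so almost surely $\xi$ is not an atom of $\mu$. By independence, almost surely $\xi\ne X_i$ for $i<n_0$ as well.

At $\xi$ the estimate is either never defined or eventually equals $\sum_{i<n_0}p_im(X_i)$, with probability weights $p_i$ that do not depend on $m$. Consistency for the $d$ coordinate functions and for $\|x\|^2$ would give $\sum p_i\|X_i-\xi\|^2=0$, which is impossible. So (c) fails. ∎

## Appendix

*Proof of Lemma 3.* Delete the balls of radius at most $\delta$, leaving $\sigma$ unchanged. This enlarges $U$, so the inequality $\sigma(D)\le P\{U\cap D\ne\emptyset\}$ remains true, and it is all that we use about $\sigma$. By monotone convergence as $\delta\downarrow0$, we may therefore assume that $\Lambda$ is finite.

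Let $D$ be a union of cells of the last partition. For a cell $E$, put
$$p(E)=P\{U\cap D\cap E\ne\emptyset\mid\text{no ball contains }E\}.$$
Under this conditioning the balls still form a Poisson process. If $E_1,E_2,\dots$ are the children of $E$, the events $\{U\cap D\cap E_i=\emptyset\}$ are increasing. Increasing events of a Poisson process are positively correlated [11, Theorem 20.4], so
$$1-p(E)\ge\prod_i\big(1-e^{\lambda(E)-\lambda(E_i)}p(E_i)\big).$$

Consider independent percolation on the tree of cells, with an extra root above $B$, in which the root is connected to $E$ with probability $e^{-\lambda(E)}$. The corresponding connection probabilities satisfy the last recursion with equality. By induction, $P\{U\cap D\ne\emptyset\}$ is at most the probability that the root is connected to a leaf contained in $D$. By Lyons's theorem [13], the latter probability is at most
$$2\Big/\min_\nu\iint e^{\lambda([x,y])}\nu(dx)\nu(dy),\tag{20}$$
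where $\nu$ ranges over the probability measures on $D$.

Let $f(x)=\int e^{\lambda([x,y])}\sigma(dy)$ and $\mathcal E=\int f\,d\sigma$, and take $D=\{f>t\}$. The kernel $e^{\lambda([x,y])}$ is a nonnegative combination of the kernels $I_E(x)I_E(y)$, so it is positive semidefinite. By the Cauchy–Schwarz inequality, the minimum in (20) is at least $t^2/\mathcal E$. Hence
$$\mathcal E=\int_0^\infty\sigma\{f>t\}\,dt\le\int_0^\infty\min\{\sigma(B),2\mathcal E/t^2\}\,dt=2\sqrt{2\sigma(B)\mathcal E}.$$
As $\mathcal E$ is finite, $\mathcal E\le8\sigma(B)$. ∎

*Proof of Lemma 4.* Double integrals are taken with respect to $\sigma\otimes\sigma$, and constants depend only on $d$ and $L$. Write $b(x)$ for the indicator of $x\in b$. A ball *cuts* a set if it contains some but not all of its points. Fix a half-open cube containing $B$. Its dyadic subcubes of generation $j\ge0$ have diameter $\ell_j=2^{-j}\ell_0$. Put
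$$k_j(x,y)=\exp\int_{\{r\ge8\ell_j\}}b(x)b(y)\,\Lambda(db).$$
By monotone convergence, it suffices to bound $\iint k_J$ uniformly in $J$.

*Step 1: Reduction to pairs in a common cube.* We adapt the dyadic comparison of energies in [16]. For $j\ge1$,
$$k_j-k_{j-1}=k_{j-1}\Big(\exp\int_{\{8\ell_j\le r<16\ell_j\}}b(x)b(y)\,\Lambda(db)-1\Big).$$
By Schur's product theorem, this kernel is positive semidefinite. Its integral over $Q\times Q'$ is therefore at most the mean of its integrals over $Q\times Q$ and $Q'\times Q'$. It vanishes for $\|x-y\|\ge32\ell_j$. Summing over the cubes of generation $j$, we get
$$\iint(k_j-k_{j-1})\le C\sum_Q\iint_{Q\times Q}(k_j-k_{j-1}).$$
Let $j(x,y)$ be the last generation $j\le J$ in which $x$ and $y$ share a cube. Summation over $j$ gives
$$\iint k_J\le C\iint k_{j(x,y)}(x,y).\tag{21}$$

*Step 2: The geometry inside a cube.* For a cube $Q$ of generation $j$ with center $c_Q$, put
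$$\Omega_Q=\{r\ge8\ell_j\}\cup\{\|z-c_Q\|\ge4\ell_j,\ r\ge\ell_j\}.$$
Then $\Lambda(\Omega_Q)<\infty$ and $\Omega_{Q^-}\subset\Omega_Q$, where $Q^-$ is the parent of $Q$. For $j=0$ we set $\Omega_{Q^-}=\emptyset$.

For $j<s\le j+1\le J+1$, let $Q=Q_s(x)$ be the cube of generation $j$ containing $x$, and put
$$\Lambda_s=(j+1-s)\,\Lambda|_{\Omega_{Q^-}}+(s-j)\,\Lambda|_{\Omega_Q}.$$
We suppress the dependence of $\Lambda_s$ on the cube. For $y\in Q_s(x)$, define
$$a_s(x)=\int b(x)\,d\Lambda_s,\qquad a_s(x,y)=\int b(x)b(y)\,d\Lambda_s,\qquad\rho_s(x,y)=\int|b(x)-b(y)|\,d\Lambda_s .$$
As functions of $s$, these are continuous, nondecreasing and piecewise linear, and they vanish at $0+$. Also,
$$2a_s(x,y)=a_s(x)+a_s(y)-\rho_s(x,y).$$

Put $\eta=1/(3L^2(d+1))$. We claim that, for each $s$ and $Q$, the set $B\cap Q$ has a Borel partition into sets $E_i$, $i\in\mathbb Z^{d+1}$, possibly empty, such that
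$$\Lambda_s\{b\text{ cuts }E_i\}\le1,\qquad\rho_s(x,y)\ge\eta(|i-l|_\infty-1)\quad(x\in E_i,\ y\in E_l).\tag{22}$$

Let $E\subset Q$ and $t=\|z-c_Q\|$. A ball of $\Omega_Q$ with $t<4\ell_j$ contains $Q$, so it does not cut $E$. If $t\ge4\ell_j$, the radii for which $S_r(z)$ cuts $E$ form an interval whose endpoints are the infimum and the supremum of $\|x-z\|$ over $E$. This interval lies in $[7t/8,9t/8]$, and there (12) gives
$$\frac{w(t)}{3Lt}\le\frac{w(r)}{2r}\le\frac{Lw(t)}{t}.$$

Put $\Phi(x)=(x,\|x\|^2)$, and put $p_z(u)=u''-2\langle u',z\rangle$ for $u=(u',u'')\in R^d\times R$. Then $\|x-z\|^2=p_z(\Phi(x))+\|z\|^2$. Let
$$\mu_Q(dz)=\frac{w(t)}{3Lt}\,I_{\{t\ge4\ell_j\}}\,\mu(dz),\qquad\mu_s=(j+1-s)\mu_{Q^-}+(s-j)\mu_Q,$$
with $\mu_{Q^-}=0$ for $j=0$. Integrating in the variable $r^2$, we obtain
$$\int\operatorname{osc}_E(p_z\circ\Phi)\,\mu_s(dz)\le\Lambda_s\{b\text{ cuts }E\}\le3L^2\int\operatorname{osc}_E(p_z\circ\Phi)\,\mu_s(dz).\tag{23}$$

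The formula $|u|_s=\int|p_z(u)|\,\mu_s(dz)$ defines a seminorm on $R^{d+1}$. It is finite, because $w(t)\le Lt^{-1}\int_t^{2t}w$ is bounded for $t\ge4\ell_j$. For $\mu_s$-almost every $z$, the form $p_z$ vanishes on its null space.

Apply Auerbach's lemma to the quotient by this null space. It gives at most $d+1$ vectors $e_k$ with $|e_k|_s=1$, and linear forms $e_k^*$ with $|e_k^*(u)|\le|u|_s$, such that $u-\sum_ke_k^*(u)e_k$ always lies in the null space. Add zero forms so that there are $d+1$ of them, and let
$$E_i=\{x\in B\cap Q:\ \lfloor e_k^*(\Phi(x))/\eta\rfloor=i_k\text{ for all }k\}.$$
Then $\operatorname{osc}_{E_i}(p_z\circ\Phi)\le\eta\sum_k|p_z(e_k)|$ for almost every $z$, and the upper bound in (23) gives the first part of (22). The lower bound in (23), with $E=\{x,y\}$, gives $\rho_s(x,y)\ge|\Phi(x)-\Phi(y)|_s$, and the second part follows.

*Step 3: Reduction to pairs at bounded distance.* Primes now denote derivatives in $s$. Put $f_s(x)=(a_s'(x)e^{a_s(x)})^{1/2}$. Since $a_s'(x,y)\le(a_s'(x)a_s'(y))^{1/2}$,
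$$k_{j(x,y)}(x,y)\le e^{a_{j(x,y)+1}(x,y)}\le1+\int_0^{J+1}I_{\{y\in Q_s(x)\}}f_s(x)f_s(y)e^{-\rho_s(x,y)/2}\,ds.\tag{24}$$
Fix $s$ and $Q$, and put $F_i=\int_{E_i}f_s\,d\sigma$. By (22), the inequality $2F_iF_l\le F_i^2+F_l^2$, and the Cauchy–Schwarz inequality,
$$\begin{aligned}\iint_{Q\times Q}f_s(x)f_s(y)e^{-\rho_s(x,y)/2}&\le C\sum_iF_i^2\le C\sum_i\sigma(E_i)\int_{E_i}f_s^2\,d\sigma\\&\le C\iint_{Q\times Q}I_{\{\rho_s(x,y)\le1\}}f_s(x)^2.\end{aligned}$$

The times $s\le J+1$ at which $y\in Q_s(x)$ and $\rho_s(x,y)\le1$ form an interval $(0,\tau(x,y)]$. Moreover, $f_s(x)^2$ is the derivative of $e^{a_s(x)}$. Summing over $Q$, integrating in $s$, and using (21) and (24), we find
$$\iint k_J\le C\iint\exp a_{\tau(x,y)}(x).\tag{25}$$

*Step 4: A random hierarchy.* Take a Poisson process of balls with intensity $\Lambda|_{\{r\ge\ell_J\}}$, and give the balls independent marks uniform on $[0,1]$. At time $s\in(j,j+1]$, call a ball *active* for a cube $Q$ of generation $j$ if it lies in $\Omega_{Q^-}$, or if it lies in $\Omega_Q$ and has mark at most $s-j$. The active balls form a Poisson process with intensity $\Lambda_s$. Put
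$$C_s(x)=\{y\in B\cap Q_s(x):\ b(y)=b(x)\text{ for all active }b\}.$$
For each $s$, these sets form a finite partition of $B$ into $\sigma$-compact cells. The partitions become finer as $s$ grows, and only finitely many of them are distinct. Together with $\{B\}$, they form a random hierarchy.

Fix $x,y\in B$, and let $s=\tau(x,y)$. Then
$$P\{y\in C_s(x)\}=e^{-\rho_s(x,y)}\ge1/e.$$
Let $\Theta=\Lambda_s\{b\text{ cuts }C_s(x)\}$. In each nonempty $E_i$ choose a point $x_i$, and put $t_i=\rho_s(x,x_i)$. By (22), the balls that separate $x$ from some point of $E_i$ have $\Lambda_s$-measure at most $t_i+1$. Those that separate $x$ from every point of $E_i$ have measure at least $t_i-1$, and none of them is active if $C_s(x)$ meets $E_i$. By the second part of (22),
$$E\Theta\le\sum_i(t_i+1)e^{1-t_i}\le C_0 .$$

Markov's inequality shows that, with probability at least $1/(2e)$, both $y\in C_s(x)$ and $\Theta\le2eC_0$. On that event $[x,y]\subset C_s(x)$, and so
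$$\lambda([x,y])\ge\lambda(C_s(x))\ge a_s(x)-2eC_0 .$$
Therefore $\exp a_{\tau(x,y)}(x)\le C\,Ee^{\lambda([x,y])}$. By (25) and Fubini's theorem,
$$\iint k_J\le C\,E\iint e^{\lambda([x,y])}\le C\sup\iint e^{\lambda([x,y])},$$
with $C$ independent of $J$. ∎
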